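# Approximate Cross-Validation in High Dimensions Has a Fourth-Moment Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out cross-validation (LOOCV) for the lasso is often approximated by one Newton step on the recovered support. Stephenson and Broderick (2020) proved this approximation accurate for i.i.d. sub-Gaussian covariates, up to exponential dimension, when the penalty is large enough to recover the true support. Later work dispensed with support recovery for Gaussian covariates in proportional dimension. We show that the penalty condition cannot be dropped in general, and we locate the boundary. For $N$ observations, $D\gg N$ i.i.d. symmetric covariates and Gaussian noise, we compute the limiting error of the approximation. It is zero above an explicit critical penalty. Below that penalty, when $\log D=o(N)$, it is zero if and only if $\mathbb E[x^4]\log(D/N)=o(N)$. In exponential dimension, only asymptotically Gaussian covariates allow a smaller penalty. The approximation can exceed LOOCV by any factor while the support is an arbitrarily small fraction of $N$. No continuous function of a point's own residual and leverage repairs this failure, but a correction that pools leverages does.

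## 1 Introduction

Practitioners who fit sparse models to text or genetic data need to know how well those models predict. LOOCV answers this question at the price of $N$ refits. A popular shortcut fits the lasso once, freezes its support, and takes a Newton step for each deleted point (Obuchi and Kabashima, 2016; Wang et al., 2018; Rahnama Rad and Maleki, 2020).

Stephenson and Broderick (2020) justified this shortcut for i.i.d. sub-Gaussian covariates and $D=o(e^N)$. They require the penalty to exceed a sufficiently large multiple of $\sqrt{\log D/N}$, so that every fold recovers the true support. One might hope that this requirement is an artifact of the proof. In their Appendix H, the Newton step tracks LOOCV at small penalties as well. Since then, Auddy et al. (2024), Bellec (2025, 2026) and Lin et al. (2026) have proved accuracy for nonsmooth penalties without support recovery, with error as small as $O(N^{-1/2})$. These results assume Gaussian covariates and $D\asymp N$. On the negative side, Xu et al. (2012) show that sparse methods are unstable on worst-case data. Wilson et al. (2020) give a deterministic example in which their guarantee for smooth problems fails for the lasso infinitesimal jackknife.

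We determine how far the penalty condition can be relaxed when $D/N\to\infty$. Theorem 1 gives the limiting error of the Newton step in terms of the cumulant generating function of one covariate. Theorem 2 characterizes when this error vanishes. Theorem 3 and Corollary 2 show that it can be arbitrarily large, even under all of Stephenson and Broderick's assumptions other than their lower bound on the penalty. We know of no earlier formula for this error or necessary and sufficient condition for it to vanish.

**Scope.** We study assessment of a linear model at a fixed penalty. Our results are asymptotic and give no rates. Our positive results for the approximations cover all but a vanishing fraction of the data points, and hence clipped squared error. Our counterexamples also cover unclipped squared error.

## 2 Overview of approximations

Let $X\in\mathbb R^{N\times D}$ have rows $x_n$, and let
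$$\hat\theta\in\operatorname*{argmin}_\theta\ \frac1{2N}\sum_{n=1}^N(y_n-x_n^T\theta)^2+\lambda\|\theta\|_1 .$$
Define $\hat\theta_{\setminus n}$ by deleting the $n$th summand and keeping the factor $1/N$. Ties in that problem may be broken by any rule that does not use point $n$. The training and leave-one-out residuals are
$$r_n=y_n-x_n^T\hat\theta,\qquad e_n=y_n-x_n^T\hat\theta_{\setminus n}.$$

We take a solution whose support $\hat S$ indexes linearly independent columns, as the approximations require. Let $H$ be the projection onto their span. Its diagonal entries $H_n$ are the *leverages*. The Newton step ("NS") and infinitesimal jackknife ("IJ") on $\hat S$ approximate $e_n$ by
$$e_n^{\rm NS}=\frac{r_n}{1-H_n},\qquad e_n^{\rm IJ}=r_n(1+H_n).$$
We set $e_n^{\rm NS}=\infty$ if $H_n=1$.

Write $\langle w\rangle=N^{-1}\sum_n w_n$, with functions and products of vectors taken entrywise. For a clipping level $B\in(0,\infty]$, define
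$$\mathrm{LOO}_B=\langle\min(e^2,B)\rangle,\qquad \mathrm{ALO}_B=\langle\min((e^{\rm NS})^2,B)\rangle .$$
We also consider generalized cross-validation, $\mathrm{GCV}=\langle r^2\rangle/(1-|\hat S|/N)^2$ (see Obuchi and Kabashima, 2016; Miolane and Montanari, 2021). We write $w_n\approx w_n'$ if $\langle\min(|w-w'|,1)\rangle\to0$ in probability.

## 3 Problems in high dimensions

This section explains the mechanism informally. The proofs do not rely on it.

When $D\gg N$ and the penalty is small, most selected columns are noise that happens to correlate strongly with $r$. Selection changes their distribution: the $n$th entry of a selected column is exponentially tilted by an amount $u_n$ proportional to $r_n$. If $\psi$ is a suitably scaled cumulant generating function, the tilted entry has mean proportional to $\psi'(u_n)$ and variance proportional to $\psi''(u_n)$.

The lasso overfits point $n$ through the *mean* of these entries. Leverage responds to their *variance*. So the true correction $e_n-r_n$ is proportional to $\psi'(u_n)$, while NS supplies $u_n\psi''(u_n)$. These agree only when $\psi$ is quadratic.

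## 4 Approximation quality in high dimensions

We need three assumptions. Put
$$L=\log(D/N),\qquad a=\sqrt{L/N},\qquad \lambda=\ell a\quad\text{for a constant }\ell>0 .$$
The first assumption allows the dimension to be anywhere from barely superlinear to exponential.

**Assumption 1.** As $N\to\infty$, we have $L\to\infty$ and $a^2\to\kappa\in[0,\log2)$.

**Assumption 2.** The entries of $X$ are i.i.d. copies of a symmetric variable $x$, whose law may depend on $N$. We have $\mathbb Ex^2=1$ and $\mathbb E[x^2e^{c_0a^2x^2}]\le C_0$ for constants $c_0,C_0>0$. The functions
$$\psi_N(u)=a^{-2}\log\mathbb Ee^{uax}$$
converge pointwise to a function $\psi$.

Every fixed symmetric sub-Gaussian law of unit variance qualifies. So do sparse designs with order $L$ nonzero entries per column (Section 5). Given the moment bound, convergence of $\psi_N$ is automatic along a subsequence.

**Assumption 3.** We have $y_n=x_n^T\theta^*+\varepsilon_n$, with $\varepsilon_n$ i.i.d. $\mathcal N(0,1)$ and independent of $X$. The vector $\theta^*$ is deterministic, and $a\|\theta^*\|_1\to0$.

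If $\kappa=0$, this allows $o(\sqrt{N/L})$ coefficients of constant size. If $\kappa>0$, it forces a vanishing signal; Corollary 2 gives a counterexample in that regime with a fixed signal.

Our limits are described by a scalar problem. Let $\varepsilon\sim\mathcal N(0,1)$ and $J(u)=u\psi'(u)-\psi(u)$. For $\gamma>0$, define $\alpha>0$ and $u=u(\varepsilon)$ by
$$\varepsilon=\alpha\{u+\gamma\psi'(u)\},\qquad \mathbb EJ(u)=1. \tag{1}$$
Then set
$$\ell(\gamma)=\alpha\,\mathbb E[u\psi'(u)]=\alpha\{1+\mathbb E\psi(u)\},\qquad \ell_c=\inf_{t>0}t\{1+\mathbb E\psi(\varepsilon/t)\}. \tag{2}$$

**Lemma 1.** *Take Assumptions 1 and 2. Then $\psi$ is smooth and even, $\psi''>0$, $\psi''(0)=1$, and all derivatives of $\psi_N$ converge locally uniformly. System (1) has a unique solution. The values $\ell(\gamma)$ form an interval $\mathcal I\subseteq(0,\ell_c)$ with supremum $\ell_c<\infty$. If $\kappa=0$ or $\psi$ is quadratic, then $\mathcal I=(0,\ell_c)$.*

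For Gaussian covariates, $\ell_c=\sqrt2$ and $\ell(\gamma)=\sqrt2/(1+\gamma)$.

**Theorem 1.** *Take Assumptions 1–3. Suppose either that $\ell=\ell(\gamma)\in\mathcal I$, or that $\ell\ge\ell_c$. In the second case put $\gamma=0$, $\alpha=1$ and $u=\varepsilon$. Let $u_n=u(\varepsilon_n)$. Then, in probability,*
$$\langle(r-\alpha u)^2\rangle\to0,\qquad |\hat S|/N\to1-\alpha\,\mathbb E[\varepsilon u].$$
*Moreover,*
$$e_n\approx\varepsilon_n,\qquad H_n\approx h_\gamma(u_n):=\frac{\gamma\psi''(u_n)}{1+\gamma\psi''(u_n)} .$$
*Consequently,*
$$e_n^{\rm NS}-e_n\ \approx\ \alpha\gamma\,\{u_n\psi''(u_n)-\psi'(u_n)\}. \tag{3}$$

In particular, NS is accurate for every $\ell\ge\ell_c$, with no incoherence or beta-min condition. Proofs appear in Appendices A–C. Under a mild extra condition, the refitted models and exact LOOCV also behave well in mean square.

**Proposition 1.** *In the setting of Theorem 1, suppose $\inf_N\mathbb E|x|>0$. Then $\max_n\mathbb E\|\hat\theta_{\setminus n}-\theta^*\|_2^2\to0$, and $\mathrm{LOO}_\infty\to1$ in probability.*

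### 4.1 Below the critical penalty

**Theorem 2.** *Take Assumptions 1–3 and any $\ell\in\mathcal I$. The following are equivalent, with limits in probability:*

1. *$e_n^{\rm NS}\approx e_n$.*
2. *$\mathrm{ALO}_B-\mathrm{LOO}_B\to0$ for every finite $B$.*
3. *$\mathrm{GCV}\to1$.*
4. *$\psi(u)=u^2/2$ for all $u$.*

*If $\kappa=0$, these statements hold if and only if*
$$\mathbb E[x^4]\,\log(D/N)=o(N).$$
*If $\kappa>0$, they hold if and only if $x$ converges in law to $\mathcal N(0,1)$.*

Consider a fixed symmetric sub-Gaussian law that is not Gaussian. When $\log D=o(N)$, NS is accurate for every $\ell>0$. When $\log D\sim\kappa N$ with $0<\kappa<\log 2$, it is accurate for $\ell\ge\ell_c$ and fails immediately below $\ell_c$. So both the range of dimensions and the constant $\ell_c$ are sharp.

### 4.2 Other corrections on the recovered support

Stephenson and Broderick suggest extending their analysis to the higher-order IJ of Giordano et al. (2019). With the signed support frozen and weight $w$ on point $n$, the residual is $r_n/\{1-(1-w)H_n\}$. The order-$k$ IJ therefore returns $r_n(1+H_n+\dots+H_n^k)$. Our next result rules out all corrections of this kind.

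**Corollary 1.** *Take Assumptions 1–3. Let $\Gamma:\mathbb R\times[0,1]\to\mathbb R$ be continuous on $\mathbb R\times(0,1)$. Suppose $\Gamma(r_n,H_n)\approx e_n$ for Gaussian covariates at every $\ell\in(0,\sqrt2)$. Then this approximation fails for every design with nonquadratic $\psi$, at every $\ell\in\mathcal I$.*

The recovered support does contain the needed information if we pool across points. Partition $\mathbb R$ into bins of width $\tau$. Let $\hat c(t)$ be the average of $1-H_m$ over those $m$ for which $r_m$ lies in the bin containing $t$. Set $\hat c=1$ on empty bins. Define
$$e_n^{\rm pool}=\int_0^{r_n}\frac{dt}{\hat c(t)} .$$
This requires only a sort beyond the cost of NS, and no knowledge of $\psi$.

**Proposition 2.** *In the setting of Theorem 1, $e_n^{\rm pool}\approx e_n$ if $\tau\to0$ sufficiently slowly.*

## 5 Examples

Let $\xi$ be uniform on $\{\pm1\}$. Independently, let $\xi'$ equal $\pm1$ with probability $p/2$ each, and $0$ otherwise. For fixed $\omega\in(0,1]$, take
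$$x=\sqrt{1-\omega}\;\xi+\sqrt{\omega/p}\;\xi'. \tag{4}$$

**Rare features.** For $\omega=1$, each feature appears in about $Np$ data points, and $\mathbb Ex^4=1/p$. Suppose $\kappa=0$ and $L=O(Np)$. By Theorem 2, NS is accurate below the critical penalty exactly when $Np/\log(D/N)\to\infty$.

**Size of the error.** At the boundary, NS can be far worse than making no correction.

**Theorem 3.** *For each $\omega\in(0,1]$ and $\delta>0$, there are finite constants $\nu,\ell,B>0$ with the following property. Take design (4) and Assumption 3, with $p\to0$, $L\to\infty$ and $L/(Np)\to\nu$. Then, with probability tending to one,*
$$|\hat S|\le\delta N,\qquad|\langle r^2\rangle-1|\le\delta,\qquad|\mathrm{LOO}_B-1|\le\delta,\qquad\mathrm{ALO}_B\ge1/\delta. \tag{5}$$
*If $\omega<1$, the same holds with $B=\infty$.*

Taking $p=L/(\nu N)$, we obtain this failure for any dimension with $D/N\to\infty$ and $\log D=o(N)$.

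**A fixed sub-Gaussian law.** The failure persists when the covariate law and the signal do not change with $N$.

**Corollary 2.** *Fix $\delta>0$ and a nonzero, finitely supported $\theta^*$. Take $\omega=1/2$, and take $\nu,\ell$ from Theorem 3. For every sufficiently small fixed $p$, let $D=\lceil Ne^{\nu pN}\rceil$. Then Assumptions 1–5 of Stephenson and Broderick (2020) hold, and $\lambda\sim\ell\sqrt{\log D/N}$. Yet for all large $N$, (5) holds with $B=\infty$ with probability at least $1-\delta$.*

Thus lowering only the constant in their penalty condition can make their percent error, $|\mathrm{ALO}-\mathrm{LOO}|/\mathrm{LOO}$, arbitrarily large.

## 6 Conclusions and future work

Below a critical penalty, NS is accurate exactly when the covariates look Gaussian at the large-deviation scale on which the lasso selects them. Three questions remain. Our proof uses Gaussian noise and does not cover logistic regression. For $\kappa>0$ and non-Gaussian covariates, we have not treated penalties below the interval $\mathcal I$. Finally, our analysis of the pooled correction relies on i.i.d. entries, and a version for heterogeneous data would be useful.

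## Appendix A. Useful results

Throughout, "w.h.p." means with probability tending to one. Constants $C$ do not depend on $N$ and may change between lines. We write $\mathrm{clip}_M$ for truncation to $[-M,M]$.

### A.1 Standard facts

**(F1)** The residual $r$ is unique and is a 1-Lipschitz function of $y$. For fixed $X$ and almost every $y$, the projection $H$ is the same for all lasso solutions, and $\partial r/\partial y=I-H$ (Tibshirani and Taylor, 2012).

**(F2)** If $\varepsilon\sim\mathcal N(0,I_N)$ and $f:\mathbb R^N\to\mathbb R^N$ is Lipschitz, then $\mathbb E(\varepsilon^Tf-\operatorname{div}f)^2=\mathbb E\|f\|_2^2+\mathbb E\operatorname{tr}[(\nabla f)^2]$ (Bellec and Zhang, 2021).

**(F3)** Draw $D\ge N+1$ i.i.d. points in $\mathbb R^N$, and let $qD\ge8$. The probability that some open halfspace of measure greater than $q$ contains none of them is at most $2\{2eD/(N+1)\}^{N+1}2^{-qD/2}$ (Blumer et al., 1989).

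**(F4)** As $w$ ranges over a subspace of $\mathbb R^N$ of dimension at most $m\le N$, there are at most $(eN/m)^m$ sets $\{n:w_n>0\}$. This is the Sauer–Shelah lemma.

**(F5)** Let $H_n(A)$ denote the diagonal of the projection onto the column space of $A$. Then $\sum_n|H_n(A)-H_n(A')|\le2\operatorname{rank}(A-A')$. To see this, note that each column space has codimension at most $\operatorname{rank}(A-A')$ in their sum.

### A.2 Proof of Lemma 1

*The function $\psi$.* Let $M_N(u)=\mathbb Ee^{uax}\ge1$. By Assumption 2 and symmetry, $M_N-1$ and all its derivatives are $O(a^2)$ on compact sets. So every derivative of $\psi_N$ is locally bounded, uniformly in $N$. Arzelà–Ascoli gives smoothness and convergence of derivatives. Evenness and $\psi''(0)=1$ pass to the limit.

We claim that $\psi''>0$ and $J(\infty)>1$. If $\kappa=0$, then
$$\psi''(u)=\lim_N\mathbb E[x^2\cosh(uax)]\ge1, \tag{6}$$
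and the claim follows from $J'(u)=u\psi''(u)$.

If $\kappa>0$, then $x$ converges in law to a symmetric, unit-variance $x_\infty$ with $\mathbb Ee^{u\sqrt\kappa x_\infty}=e^{\kappa\psi(u)}$. Hence $\psi''>0$. Also $\kappa J(u)$ is the relative entropy of the corresponding tilt of $x_\infty$. As $u\to\infty$, that tilt concentrates on $(0,\infty)$, which has original probability at most $1/2$. Thus $\kappa J(\infty)\ge\log2>\kappa$.

*Solving (1).* For any $\alpha,\gamma>0$, the first equation defines an odd increasing bijection $u(\cdot)$ of $\mathbb R$, with
$$|u|\le|\varepsilon|/\alpha,\qquad|\psi'(u)|\le|\varepsilon|/(\alpha\gamma). \tag{7}$$
Both $J(u)$ and $\psi(u)$ lie in $[0,u\psi'(u)]$. By dominated convergence, $\mathbb EJ(u)$ is continuous in $(\alpha,\gamma)$. It is strictly decreasing in each argument, and runs from $J(\infty)$ to $0$ as $\alpha$ runs over $(0,\infty)$. So $\alpha(\gamma)$ is unique, continuous and decreasing, and $\ell(\gamma)$ is continuous.

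*The interval.* Since $\psi_N(u)\le a^{-2}\mathbb E[\cosh(uax)-1]$, we have
$$\mathbb E\psi_N(\sqrt{2c_0}\,\varepsilon)\le a^{-2}\mathbb E[e^{c_0a^2x^2}-1]\le c_0C_0 .$$
Fatou's lemma gives $\ell_c<\infty$. Convexity gives $\varepsilon\psi'(u)\le t\{J(u)+\psi(\varepsilon/t)\}$ for every $t>0$. Therefore
$$\alpha\le\ell(\gamma)<\mathbb E[\varepsilon\psi'(u)]\le\ell_c .$$
As $\gamma\downarrow0$, $\alpha$ increases to a finite $\alpha_0$, and $u\to\varepsilon/\alpha_0$. Fatou's lemma and (2) then give $\ell(\gamma)\to\ell_c$.

Finally, suppose $\psi''\ge1$. As a function of $\alpha$ and $\alpha\gamma$, the quantity $\mathbb EJ(u)$ decreases in each argument. So $\alpha\gamma$ increases with $\gamma$ along solutions of (1). Since $|u|\le|\psi'(u)|$, (7) gives $\ell(\gamma)\le1/(\gamma\cdot\alpha\gamma)\to0$ as $\gamma\to\infty$. ∎

## Appendix B. Proof of Theorem 1

Put $Z=aX$, with columns $z_j$, and put $\hat b=\hat\theta/a$ and $b^*=\theta^*/a$. Then $\hat b$ minimizes $\frac12\|y-Zb\|_2^2+\ell L\|b\|_1$, and $L\|b^*\|_1=o(N)$. Let $\Delta=\hat b-b^*$, so that $Z\Delta=\varepsilon-r$.

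Comparing the objective at $\hat b$ and $b^*$ shows that $\mathbb E\|r\|_2^2=O(N)$ and that, w.h.p.,
$$\|r\|_2^2\le2N,\qquad L\|\Delta\|_1\le CN. \tag{8}$$
The optimality conditions give $\|Z^Tr\|_\infty\le\ell L$ and $r^TZ\hat b=\ell L\|\hat b\|_1$. Hence
$$r^TZ\Delta\ge\ell L\|\Delta\|_1-o(N). \tag{9}$$

Let $P$ be the law of a column. For $v\in\mathbb R^N$, define its tilt $Q_v$ by
$$\frac{dQ_v}{dP}(z)=\exp\{v^Tz-L\langle\psi_N(v)\rangle\}.$$
Under $Q_v$ the entries are independent, with means $a^2\psi_N'(v_n)$ and variances $a^2\psi_N''(v_n)$.

### B.1 Reduction to two lemmas

**Lemma 2.** *In the setting of Theorem 1, $\langle(r-\alpha u)^2\rangle\to0$ in probability.*

**Lemma 3.** *If also $\gamma>0$, then $\inf_{\chi\ge0}N^{-1}\sum_n|H_n-h_\chi(u_n)|\to0$ in probability.*

*Proof of Theorem 1.* By (F1), (F2) and Lemma 2,
$$1-|\hat S|/N=\langle\varepsilon r\rangle+o_P(1)\to\alpha\,\mathbb E[\varepsilon u]=1-\mathbb Eh_\gamma(u).$$
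The last equality is Gaussian integration by parts, because $\alpha\,du/d\varepsilon=1-h_\gamma(u)$. Since $|\hat S|=\sum_nH_n$, this proves the leverage claim when $\gamma=0$.

If $\gamma>0$, take a near-minimizer $\chi$ in Lemma 3. The display gives $\langle h_\chi(u)-h_\gamma(u)\rangle\to0$. All terms of this average have the same sign, so $H_n\approx h_\gamma(u_n)$.

For exact LOOCV, apply monotonicity of the subdifferential of $\|\cdot\|_1$ to the two optimality conditions. This gives
$$r_n(e_n-r_n)\ge\sum_{m\ne n}\{x_m^T(\hat\theta-\hat\theta_{\setminus n})\}^2\ge0 .$$
In particular, $e_n<0$ implies $r_n\le0$. Write $e_n=\varepsilon_n-\pi_n$, where $\pi_n=x_n^T(\hat\theta_{\setminus n}-\theta^*)$ is independent of $\varepsilon_n$. For $\delta>0$,
$$\Pr(\pi_n>\delta)\Pr(\delta/2<\varepsilon_n<\delta)\le\Pr(r_n\le0,\ \varepsilon_n>\delta/2).$$
By exchangeability, the right side does not depend on $n$. By Lemma 2, it tends to zero. The lower tail is handled symmetrically. So $\pi_n\to0$ in probability, uniformly in $n$, and $e_n\approx\varepsilon_n$.

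Finally, $h_\gamma(u)<1$, so continuity gives $e_n^{\rm NS}\approx\alpha u_n\{1+\gamma\psi''(u_n)\}$. Subtracting (1) yields (3). ∎

### B.2 Residuals: the convex hull of the columns

Dyer et al. (1992) and Gatzouras and Giannopoulos (2009) compare random convex hulls with level sets of a Cramér transform. The next two lemmas are versions of that idea suited to the lasso.

**Lemma 4.** *Let $\gamma>0$, fix $M,\delta>0$, and put $v_n=\mathrm{clip}_M(u_n)$. W.h.p., every $w$ with $\|w\|_2^2\le2N$ and $\|Z^Tw\|_\infty\le\ell L$ satisfies $\langle w\psi'(v)\rangle\le\ell+\delta$.*

*Proof.* Apply (F3) with $q=L^2e^{-L}$, so that $qD=NL^2$. W.h.p., every open halfspace containing no column has $P$-measure at most $q$. Also, $\mathbb EJ(\mathrm{clip}_Mu)=1-3c$ for some $c>0$, so w.h.p. $\langle J(v)\rangle\le1-2c$.

On these events, suppose some $w$ as in the statement has $\langle w\psi'(v)\rangle>\ell+\delta$. Under $Q_v$, the variable $w^Tz$ has mean at least $(\ell+\delta-o(1))L$. The variable $\log(dQ_v/dP)$ has mean at most $(1-2c+o(1))L$. Both have variance $O(L)$, uniformly in $w$. Chebyshev's inequality and a change of measure give
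$$P(w^Tz>\ell L)\ge\tfrac12e^{-(1-c)L}>q .$$
This halfspace contains no column, which is a contradiction. ∎

The opposite bound needs more care. When $L=O(\log N)$, a union bound does not make our candidate residual satisfy every dual constraint. We will modify the candidate so that the few columns with large coefficients do not matter.

**Lemma 5.** *Let $g$ be a bounded odd function with $\inf_{t>0}t\{1+\mathbb E\psi(g(\varepsilon)/t)\}\le\ell$. Write $g$ also for the vector $(g(\varepsilon_n))_n$, and put $c_j=|z_j^Tg|/L$. For each $\delta>0$, w.h.p. every $b\in\mathbb R^D$ satisfies*
$$g^TZb\le L\sum_j\min(c_j,\ell)|b_j|+3\delta L\|b\|_1+\delta\sqrt N\|Zb\|_2 .$$

*Proof.* Let $m=\lceil N/L^2\rceil$.

*Step 1: the total violation is small.* Choose $t$ so that w.h.p. $t\{1+\langle\psi_N(g/t)\rangle\}\le\ell+\delta/2$. On this event, the inequality $s_+\le(t/L)e^{Ls/t}$ gives
$$\mathbb E\Big[\sum_j(c_j-\ell-\delta)_+\,\Big|\,\varepsilon\Big]\le\frac{2tN}{L}e^{-\delta L/(2t)}=o(m).$$
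So w.h.p. $\sum_j(c_j-\ell-\delta)_+\le\delta m$.

*Step 2: any $m-1$ columns can be neutralized.* For a column set $V$ of size $m-1$, let $g^V$ minimize $\|g-w\|_1$ subject to $Z_V^Tw=0$ and $|w_n|\le|g_n|$ for all $n$. Break ties by least Euclidean norm, so that $g^V$ depends only on $(\varepsilon,Z_V)$.

Let $s_n\in\{\pm1\}$ satisfy $g_n=s_n|g_n|$. On the feasible set, the objective equals $\sum_n(|g_n|-s_nw_n)$. Linear programming duality gives
$$\|g-g^V\|_1=\max_{\phi\in\operatorname{span}Z_V}\sum_n|g_n|\big(1-|s_n-\phi_n|\big)\le\sup_{\phi\in\operatorname{span}Z_V}\sum_ng_n\,\mathrm{clip}_1(\phi_n).$$
Now $\mathrm{clip}_1(\phi)=\int_0^1(1_{\phi>s}-1_{-\phi>s})\,ds$. So the right side is at most $2\max_I|\sum_{n\in I}g_n|$, where $I$ ranges over the sets $\{n:\phi_n>s\}$.

By (F4), the number of these sets over all $V$ is at most
$$(eN/m)^m\binom D{m-1}\le(eN/m)^m(eL^2e^L)^{N/L^2}=e^{o(N)} .$$
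The sets depend only on $Z$. The $g_n$ are bounded, centered, i.i.d. and independent of $Z$. Hoeffding's inequality and a union bound therefore give $\max_V\|g-g^V\|_1=o_P(N)$. The entries of $g-g^V$ are uniformly bounded, so w.h.p., for all $V$,
$$\|g-g^V\|_2\le\delta\sqrt N,\qquad\langle\psi_N(4(g-g^V)/\delta)\rangle\le1. \tag{10}$$

*Step 3: the modification has little effect on other columns.* Fix $V$, a disjoint set $T$ of size $m$, and signs on $T$. Condition on $(\varepsilon,Z_V)$, and suppose (10) holds for this $V$. Chernoff's bound shows that $\sum_{j\in T}\pm z_j^T(g-g^V)>\delta mL$ has conditional probability at most $e^{-3mL}$. There are at most $(2eL^2e^L)^{2m}$ choices of $V$, $T$ and signs. So w.h.p., for all such $V$ and $T$,
$$\sum_{j\in T}|z_j^T(g-g^V)|\le\delta mL. \tag{11}$$

*Step 4: conclusion.* Given $b$, let $V$ index its $m-1$ largest entries in absolute value. Then $|b_j|\le\|b\|_1/m$ for $j\notin V$, and
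$$g^TZb=(g-g^V)^TZb+\sum_{j\notin V}b_jz_j^Tg^V .$$
The first term is bounded using (10). For the second, use
$$|z_j^Tg^V|\le L\min(c_j,\ell)+\delta L+L(c_j-\ell-\delta)_++|z_j^T(g-g^V)| .$$
Multiply by $|b_j|$ and sum over $j\notin V$. By Step 1 and (11), each of the last three terms contributes at most $\delta L\|b\|_1$. ∎

*Proof of Lemma 2.* Fix $M$, and take $g=\alpha\,\mathrm{clip}_M(u)$. By (2), it satisfies the hypothesis of Lemma 5, both for $\gamma>0$ and for $\gamma=0$. Apply that lemma to $b=\Delta$, and use (8) and (9). Since $\delta$ is arbitrary,
$$0\le\frac LN\sum_j(\ell-c_j)_+|\Delta_j|\le\langle(r-g)(\varepsilon-r)\rangle+o_P(1). \tag{12}$$
Letting $M\to\infty$ and using Cauchy–Schwarz gives
$$\langle(\alpha u-r)(\varepsilon-r)\rangle\le o_P(1). \tag{13}$$
If $\gamma=0$, this is the claim.

If $\gamma>0$, then $\psi'(\mathrm{clip}_Mu)\to\psi'(u)$ in $L^2$ by (7). Lemma 4 with $w=r$ thus gives $\langle r\psi'(u)\rangle\le\ell+o_P(1)$. By (1) and (2),
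$$\langle(r-\alpha u)(\varepsilon-\alpha u)\rangle=\alpha\gamma\{\langle r\psi'(u)\rangle-\ell\}+o_P(1)\le o_P(1).$$
Adding this to (13) proves the lemma. ∎

### B.3 Leverages: most selected columns are aligned

From here through Appendix B.5, let $\gamma>0$. Inequality (12) controls columns weighted by their coefficients. Leverage depends on every selected column, so we must show that few selected coefficients are tiny.

By (F1), we may work with any lasso solution. The solution set is the polytope
$$\{b:\ Zb=y-r,\ \ b_jz_j^Tr=\ell L|b_j|\ \text{for all }j\}.$$
Each $|b_j|$ is linear on this polytope. Choose $\hat b$ to minimize $(|b_1|,|b_2|,\dots)$ lexicographically. It is a vertex, so its selected columns are independent and $|\hat S|\le N$.

**Lemma 6.** *For fixed $\tau>0$, $\ \mathbb E\,\#\{j:0<|\hat b_j|\le\tau/L\}\le C\tau N+o(N)$, where $C$ does not depend on $\tau$.*

*Proof.* Suppose $s\hat b_j>0$ for a sign $s$, and replace $y$ by $y+tsz_j$ with $t\ge0$. Let $b'$ be $\hat b$ with $ts$ added to coordinate $j$. It has the same residual and satisfies the new optimality conditions. It is also the lexicographic choice. Indeed, a smaller solution $b''$ would make $\hat b+\eta(b''-b')$ a smaller solution of the original problem for small $\eta>0$.

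Condition on $Z$, with $z_j\ne0$, and on the part of $\varepsilon$ orthogonal to $z_j$. The remaining variable $W=sz_j^T\varepsilon/\|z_j\|_2$ is standard normal. By the previous paragraph, $\{s\hat b_j>0\}$ is either empty or a half-line in $W$ with some left endpoint $w_0$. On it, $|\hat b_j|\|z_j\|_2\ge W-w_0$. In particular, $w_0>-\infty$.

The normal hazard rate at $w$ is at most $1+w_+$. Separating the cases $w_0\le2\sqrt L$ and $w_0>2\sqrt L$ gives, for $t\le1$,
$$\Pr(0<s\hat b_j\|z_j\|_2\le t)\le t(2+2\sqrt L)\Pr(s\hat b_j>0)+e^{-2L}.$$
The sum of the right side over $j$ and $s$ is at most $t(2+2\sqrt L)N+2Ne^{-L}$.

Assumption 2 gives $\mathbb Ee^{c_0\|z_j\|_2^2}\le e^{c_0C_0L}$. So $\Pr(\|z_j\|_2^2>C_1L)\le e^{-2L}$ with $C_1=C_0+2/c_0$. The expected number of such columns is $o(N)$. Taking $t=\tau\sqrt{C_1/L}$ finishes the proof. ∎

For $v=\mathrm{clip}_M(u)$, call a vector $z\in\mathbb R^N$ *aligned* if $\alpha v^Tz\ge(\ell-\eta)L$.

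**Lemma 7.** *Fix $\eta>0$. For all sufficiently large fixed $M$, with probability at least $1-\eta-o(1)$, all but $\eta N$ indices $j\in\hat S$ have $z_j$ or $-z_j$ aligned.*

*Proof.* An exceptional index has $c_j<\ell-\eta$ in (12). For any $\tau>0$, it therefore satisfies at least one of
$$0<|\hat b_j|\le\frac\tau L,\qquad|b_j^*|>\frac\tau{2L},\qquad(\ell-c_j)_+|\Delta_j|\ge\frac{\eta\tau}{2L}.$$
By Lemma 6 and Markov's inequality, we can choose $\tau$ so that the first class has size at most $\eta N/3$ with probability at least $1-\eta-o(1)$. The second class has size at most $2L\|b^*\|_1/\tau=o(N)$. By (12) and Lemma 2, the third has size at most
$$\frac{CN}{\eta\tau}\big\{\|u-\mathrm{clip}_Mu\|_{L^2}+o_P(1)\big\}.$$
For large $M$, this is w.h.p. below $\eta N/3$. ∎

### B.4 Leverages: independent tilted columns

We now compute leverages for columns drawn independently from a tilted law. The failure probability must be small enough to survive a union bound over supports.

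**Lemma 8.** *Fix $M_0,\delta>0$. There is $c>0$ such that the following holds for all large $N$. Let $k\le N'\le N$ and $v\in[-M_0,M_0]^{N'}$. Let $A\in\mathbb R^{N'\times k}$ have independent entries, where $A_{nj}$ has the law of $ax$ tilted by $v_n$. With probability at least $1-e^{-cNL}$,*
$$\inf_{\chi\ge0}\sum_{n\le N'}|H_n(A)-h_\chi(v_n)|\le\delta N. \tag{14}$$

*Proof.* *Step 1: a bound in expectation.* We use the standard resolvent method. Assumption 2 gives
$$\mathbb E\big[A_{nj}^4e^{c_0A_{nj}^2/2}\big]\le Ca^2. \tag{15}$$
Let $Y=(A-\mathbb EA)/\sqrt L$. Its entries have fourth moments $O(1/(NL))$ and variances $s_n/N$, where $s_n=\psi_N''(v_n)\in[c_1,C]$ for some $c_1>0$. Consequently, a quadratic form in one row or column of $Y$, with a fixed matrix of bounded operator norm, has variance $O(1/L)$.

Fix $\zeta>0$, and put
$$G=(Y^TY+\zeta I)^{-1},\qquad\chi=\operatorname{tr}G/N,\qquad R=YGY^T .$$
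Let $G_n$ be $G$ with row $Y_n$ removed. By Sherman–Morrison, $R_{nn}=q_n/(1+q_n)$ with $q_n=Y_n^TG_nY_n$. Also $|\operatorname{tr}G_n-\operatorname{tr}G|\le1/\zeta$. Hence $\mathbb E|q_n-s_n\chi|\to0$, and $\mathbb E|R_{nn}-h_\chi(v_n)|\to0$ uniformly.

Let $w_j$ be column $j$ of $Y$, and let $Y_{-j}$ be the remaining columns. The Schur complement formula gives
$$G_{jj}=\frac1{\zeta+q_j'},\qquad q_j'=\zeta\,w_j^T(Y_{-j}Y_{-j}^T+\zeta I)^{-1}w_j .$$
Because $k\le N'$,
$$\mathbb E[q_j'\mid Y_{-j}]\ge\frac{c_1\zeta}N\operatorname{tr}(YY^T+\zeta I)^{-1}\ge c_1\zeta\chi .$$
Summing over $j$ shows that $\mu=\zeta\chi\in[0,1]$ satisfies $\mu\le\zeta/(\zeta+c_1\mu)+o(1)$, with the error measured in $L^1$. Therefore $\mathbb E\mu\le\sqrt{\zeta/c_1}+o(1)$.

Define
$$F(A)=\frac1N\sum_n|R_{nn}-h_\chi(v_n)|+\zeta\chi .$$
Choose $\zeta$ so that $\mathbb EF\le\delta/4$ for large $N$. The projection onto the columns of $Y$ dominates $R$, and their difference has trace at most $N\zeta\chi$. Also, $\mathbb EA$ has rank at most one. By (F5), the left side of (14) is at most $NF+2$. It remains to bound $\Pr(F>\delta/2)$.

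*Step 2: concentration.* Differentiation shows that $G$ and $(YY^T+\zeta I)^{-1}$ are $\zeta^{-3/2}$-Lipschitz functions of $Y$ in Frobenius norm. Since $R=I-\zeta(YY^T+\zeta I)^{-1}$,
$$|F(A)-F(A')|\le C_\zeta\|A-A'\|_F/\sqrt{NL}.$$

We use the coupling of Marton (1986) with a weighted total variation bound in the manner of Bolley and Villani (2005). Let $Q=\otimes_iQ_i$ be the law of $A$, and let $Q'$ be $Q$ conditioned on $F>\delta/2$. Build $A\sim Q$ and $A'\sim Q'$ one entry at a time. At entry $i$, maximally couple $Q_i$ with the conditional law $Q_i'$ given the earlier entries of $A'$.

The conditional mean of $(A_i-A_i')^2$ is at most
$$2\int w^2\,d|Q_i'-Q_i|=2\int f\,d(Q_i'-Q_i)$$
for a function $f$ with $|f(w)|=w^2$. For $0<t\le c_0/2$, (15) gives $\log\int e^{tf}dQ_i\le t\int f\,dQ_i+Ct^2a^2$. The variational formula for relative entropy then yields
$$\int f\,d(Q_i'-Q_i)\le\mathrm{KL}(Q_i'\|Q_i)/t+Cta^2 .$$
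Summing over at most $N^2$ entries with the chain rule gives
$$\mathbb E\|A-A'\|_F^2\le2\,\mathrm{KL}(Q'\|Q)/t+CtNL .$$
If $Q(F>\delta/2)\ge e^{-t^2NL}$, then $\mathrm{KL}(Q'\|Q)\le t^2NL$. It follows that
$$\delta/4\le\mathbb EF(A')-\mathbb EF(A)\le C_\zeta\sqrt{Ct}.$$
This is false for small fixed $t$. Take $c=t^2$. ∎

### B.5 Leverages: the selected columns

*Proof of Lemma 3.* Fix $\delta>0$. We choose the remaining constants in this order:

1. Choose $M_0$ with $\Pr(|u|>M_0)<\delta$.
2. Take $c$ from Lemma 8, and put $\eta=\min(\delta,c\alpha/4)$.
3. Take $M\ge M_0$ from Lemma 7, and put $v=\mathrm{clip}_M(u)$.

Let $I=\{n:|u_n|\le M_0\}$. By (2) and the law of large numbers, w.h.p.
$$|I^c|\le\delta N,\qquad\langle\psi_N(v)\rangle\le\ell/\alpha-1+\eta/\alpha .$$
Condition on such an $\varepsilon$. Every aligned vector then satisfies $dP/dQ_v\le e^{-L+2\eta L/\alpha}$.

Call a set of $k\le|I|$ distinct signed columns *bad* if all are aligned and their restriction to the rows $I$ violates (14). By symmetry of $P$, a change of measure and Lemma 8, the expected number of bad sets is at most
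$$\sum_{k\le N}\frac{(2D)^k}{k!}\,e^{-kL}\,e^{2\eta NL/\alpha}\,e^{-cNL}\le e^{2N-cNL/2}\to0 .$$
Here we used $De^{-L}=N$. So w.h.p. no set is bad.

On the event of Lemma 7, sign the selected columns and set the nonaligned ones to zero. Set at most $\delta N$ further columns to zero, so that at most $|I|$ remain. Finally, set the rows outside $I$ to zero. The change has rank at most $3\delta N$, and the remaining submatrix satisfies (14). Since $v=u$ on $I$, (F5) gives
$$\inf_{\chi\ge0}\sum_n|H_n-h_\chi(u_n)|\le6\delta N+\delta N+|I^c|\le8\delta N .$$
This holds with probability at least $1-\delta-o(1)$, and $\delta$ was arbitrary. ∎

## Appendix C. Remaining proofs

### C.1 Proof of Proposition 1

Let $\Theta=\hat\theta_{\setminus n}-\theta^*$. All bounds below are uniform in $n$. For a unit vector $v$, symmetry and the Khintchine and Jensen inequalities give $\mathbb E|x_n^Tv|\ge\mathbb E|x|/\sqrt2$. By Paley–Zygmund, $\Pr(|x_n^Tv|\ge c)\ge c$ for a constant $c\in(0,1)$. Appendix B.1 showed that $\pi_n=x_n^T\Theta\to0$ in probability. Since $x_n$ is independent of $\Theta$, we get $\|\Theta\|_2\to0$ in probability.

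We obtain uniform integrability by the small-ball method of Mendelson (2015). Let $\mathcal V=\{v:\|v\|_2=1,\ a\|v\|_1\le\eta\}$, $W=\sum_{m\ne n}x_m$ and $t=\psi(1)+3$. For large $N$, the bound $s_+^2\le2e^s$ gives $\mathbb E(a|W_j|-tL)_+^2\le4e^{-2L}$. Hence
$$\mathbb E\sup_{v\in\mathcal V}v^TW\le t\eta L/a^2+a^{-1}\sqrt{4De^{-2L}}=t\eta N+o(N).$$
Apply symmetrization, contraction and bounded differences to $\sum_{m\ne n}\min(|x_m^Tv|,1)$. Each summand has mean at least $c^2$. For small fixed $\eta$, with probability at least $1-e^{-c'N}$,
$$\|X_{\setminus n}v\|_2\ge c^2\sqrt N/2\qquad\text{for all }v\in\mathcal V .$$

Comparing objective values with $\theta^*$ bounds both $a\|\Theta\|_1$ and $\|X_{\setminus n}\Theta\|_2/\sqrt N$ by $K=C(1+\langle\varepsilon^2\rangle)$. On the event above, $\|\Theta\|_2\le\max(K/\eta,2K/c^2)$. Off it, $\|\Theta\|_2\le K\sqrt N$. Thus $\mathbb E\|\Theta\|_2^4=O(1)$, and $\mathbb E\pi_n^2=\mathbb E\|\Theta\|_2^2\to0$. Finally, $\mathrm{LOO}_\infty=\langle(\varepsilon-\pi)^2\rangle\to1$. ∎

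### C.2 Proof of Theorem 2

Statement 4 implies statement 1 by (3), and statement 1 implies statement 2.

Suppose statement 2 holds. Let $\varphi(\varepsilon)=\alpha u\{1+\gamma\psi''(u)\}$. This function is smooth and odd, and has the sign of $\varepsilon$. By Theorem 1, $\mathbb E\min(\varphi^2,B)=\mathbb E\min(\varepsilon^2,B)$ for all $B$. So $\varphi(\varepsilon)$ is standard normal. A critical point of $\varphi$ would contradict boundedness of its density. Therefore $\varphi$ is increasing, and so is the identity. This gives $u\psi''(u)=\psi'(u)$ for all $u$, which with $\psi''(0)=1$ is statement 4.

By Theorem 1, $\mathrm{GCV}\to\mathbb Eu^2/(\mathbb E[\varepsilon u])^2$. By Cauchy–Schwarz this limit is at least one, with equality exactly when $u$ is linear in $\varepsilon$. By (1), statements 3 and 4 are equivalent.

If $\kappa>0$, the last claim follows from $\mathbb Ee^{u\sqrt\kappa x_\infty}=e^{\kappa\psi(u)}$. If $\kappa=0$, it follows from (6) and
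$$\tfrac12u^2a^2\mathbb Ex^4\le\mathbb E[x^2\{\cosh(uax)-1\}]\le|u|\,(a^2\mathbb Ex^4)^{1/2}\big(\mathbb E[x^2e^{2|uax|}]\big)^{1/2}.$$
The final factor is bounded by Assumption 2. ∎

### C.3 Proofs of Corollary 1 and Proposition 2

For Gaussian covariates, Theorem 1 gives $r_n\approx\varepsilon_n/(1+\gamma)$ and $H_n\approx\gamma/(1+\gamma)$. Varying $\gamma$ forces $\Gamma(r,h)=r/(1-h)$ on $\mathbb R\times(0,1)$. Corollary 1 now follows from Theorem 2. ∎

For Proposition 2, let $c(t)=1-h_\gamma(t/\alpha)$, which is continuous and positive. The variable $\alpha u$ has a positive density on $\mathbb R$. For fixed $\tau$, Theorem 1 shows that the value of $\hat c$ on each bin converges in probability to $\mathbb E[c(\alpha u)\mid\alpha u\in\text{that bin}]$. As $\tau\to0$, these step functions converge locally uniformly to $c$. The claim follows from tightness of $r_n$ and
$$\int_0^{\alpha u}\frac{dt}{c(t)}=\alpha\{u+\gamma\psi'(u)\}=\varepsilon .\qquad∎$$

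### C.4 Proof of Theorem 3

In the stated limit, $\kappa=0$ and $ax$ is bounded. So Assumption 2 holds, with
$$\psi(u)=\frac{(1-\omega)u^2}2+\frac{\cosh(\sqrt{\omega\nu}\,u)-1}\nu .$$
For $T,\beta>0$, put $\gamma=e^{-\beta T}$. Define $s=s(\varepsilon)$ and then $\nu$ by
$$\beta\varepsilon=s+\gamma\{(1-\omega)s+\omega\sinh s\},\qquad\nu=\mathbb E\Big[\frac{(1-\omega)s^2}{2\omega}+s\sinh s-\cosh s+1\Big].$$
The constant $\nu$ is positive. It is finite because $s$ and $\sinh s$ are $O(|\varepsilon|)$. Substitution shows that $u=s/\sqrt{\omega\nu}$ and $\alpha=\sqrt{\omega\nu}/\beta$ solve (1). Take $\ell=\ell(\gamma)$. The limiting residual is $s/\beta$, and the error (3) is
$$\frac{\gamma\omega\sinh s}\beta\,(s\coth s-1). \tag{16}$$

Now let $\beta\to\infty$. For fixed $t>0$, the quantity $\gamma\sinh(\beta t)/\beta$ tends to $0$ if $t<T$ and to $\infty$ if $t>T$. Hence $s/\beta\to\mathrm{clip}_T(\varepsilon)$. On $\{|\varepsilon|>T\}$, we have $|s|\to\infty$ and $\gamma\omega\sinh|s|/\beta\to|\varepsilon|-T$. So (16) diverges on this event.

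By dominated convergence and Fatou's lemma, the limits in Theorem 1 behave as follows as $\beta\to\infty$:

- The support fraction tends to $1-\mathbb E[\varepsilon\,\mathrm{clip}_T\varepsilon]=\Pr(|\varepsilon|>T)$.
- The training error tends to $\mathbb E\min(\varepsilon^2,T^2)$.
- The limit of $\mathrm{ALO}_B$ has lower limit at least $B\Pr(|\varepsilon|>T)$.
- The limit of $\mathrm{LOO}_B$ is always $\mathbb E\min(\varepsilon^2,B)$.

Choose $T$ with $\Pr(|\varepsilon|>T)<\delta/2$ and $\mathbb E\min(\varepsilon^2,T^2)>1-\delta/2$. Next choose $B\ge T^2$ with $B\Pr(|\varepsilon|>T)>2/\delta$. Then choose $\beta$ large. This proves (5).

If $\omega<1$, then $\mathbb E|x|\ge\sqrt{1-\omega}$. Proposition 1 and $\mathrm{ALO}_\infty\ge\mathrm{ALO}_B$ give the unclipped statement. ∎

### C.5 Proof of Corollary 2

Suppose the probability claim fails for a sequence $p_i\to0$. We can then choose increasing $N_i$, with $N_ip_i\to\infty$, at which it fails. Along this sequence, $L/(N_ip_i)\to\nu$ and $a\|\theta^*\|_1\to0$. This contradicts Theorem 3.

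It remains to check the assumptions of Stephenson and Broderick. For fixed $p$, the covariates are bounded, centered, i.i.d. and of unit variance. The noise is Gaussian. Their growth conditions hold because $S=\operatorname{supp}\theta^*$ is fixed and $\nu p<1$. We have $X_S^TX_S/N\to I$ and $\lambda\to\ell\sqrt{\nu p}$, so their beta-min condition holds for small $p$.

For incoherence, let $x'$ be an independent copy of $x$. The variable $pxx'$ is centered, is bounded by $2$, and has variance $p^2$. Hence $\log\mathbb Ee^{tpxx'}\le C_tp^2$. For distinct columns $X_i,X_j$ and any $\eta>0$,
$$\Pr(|X_i^TX_j|>\eta N)\le2\exp\{-Np(t\eta-C_tp)\}.$$
Take $t=3\nu/\eta$ and $p<\nu/C_t$. A union bound shows that w.h.p. $|X_i^TX_j|\le\eta N$ for all $i\in S$ and $j\notin S$. With $\eta=1/(4|S|)$, we obtain $\|X_{S^c}^TX_S(X_S^TX_S)^{-1}\|_\infty\le1/2$ w.h.p. ∎
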